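\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Hs}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\Cl}{C_{\mathrm{loc}}}
\newcommand{\Cs}{C_{\mathrm{stab}}}
\newcommand{\Cn}{C_{\mathrm{noise}}}

\title{A Short Proof and a Correction of the Hilbert-Scale\\ Recovery Bound for Posterior Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler for an ill-posed inverse problem inherits errors from the data, from the learned score, and from the time grid. The main theorem of Moraffah and Moraffah (2026) bounds the mean-square reconstruction error in a Hilbert scale by one term for each of these sources. In this paper, we show that the theorem is false as stated, and we prove a sharp corrected form in half a page. The proof keeps every error in the root-mean-square norm and needs no auxiliary lemma. Under exactly the original hypotheses, it gives the original noise and score terms, together with a discretization term of order \((\Delta t)^{2\kappa-1}\) in place of \((\Delta t)^{2\kappa}\). An explicit example attains this order for every \(\kappa>0\). Two further lines give the original inequality when the scheme also satisfies the classical local conditions of Milstein's convergence theory. Neither of these two conditions can be omitted.
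\end{abstract}

\section{Introduction}

When a forward operator damps high frequencies, the fine structure of a reconstruction comes largely from the prior. Posterior diffusion supplies this prior through a learned score and computes the reconstruction by integrating a reverse-time equation. A recovery guarantee must then account for noise in the observation, for error in the score, and for error in the integrator.

Moraffah and Moraffah \cite{MM} formulate such a guarantee on a Hilbert scale, with the score error measured in a weak norm \(\Hs^{-q}\) and the reconstruction error in \(\Hs^s\). Their main result is the first theorem of \cite[Section~4]{MM}, which we reproduce as \eqref{eq:claim} below. Its proof in \cite[Appendix~B]{MM}, the only one we know of, estimates three squared errors in three lemmas. The last lemma applies \(\|a+b\|^2\le2\|a\|^2+2\|b\|^2\) at each of the \(N\) time steps and then invokes a discrete Gronwall argument. This iteration produces a factor \(2^N\), which is missing from the conclusion.

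This paper works with the root-mean-square norm throughout. The triangle inequality in that norm costs no factor, so the local errors add, and the Gronwall argument reduces to a sum of \(N\) terms. The resulting proof is shorter, and it reveals that the hypotheses support half an order less than was claimed.

\medskip
\noindent\textbf{Contributions.}
We do not prove the theorem of \cite{MM} as printed, because it has counterexamples. Theorem~\ref{thm:main} is the corrected bound under the same hypotheses. Its complete proof is Appendix~\ref{app:main}, and it uses no result from \cite{MM}. It yields the printed inequality, with the printed constants, once the exponent \(2\kappa+1\) in the local error hypothesis is changed to \(2\kappa+2\). Theorem~\ref{thm:milstein} keeps the exponent \(2\kappa+1\) and obtains the printed inequality from two standard additional conditions on the scheme. Theorem~\ref{thm:sharp} shows that some such change is necessary and that Theorem~\ref{thm:main} is sharp.

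\section{Background and Problem Statement}
\label{sec:setting}

We use the setting of \cite{MM}. Let \(\Hs\) be a separable Hilbert space with orthonormal basis \((e_j)\), and let \(Le_j=\lambda_je_j\) with \(0<\lambda_1\le\lambda_2\le\cdots\to\infty\). The Hilbert scale has norms
\[
\|u\|_{\Hs^a}^2=\sum_j\lambda_j^a|u_j|^2,\qquad a\in\mathbb R.
\]
Everything below applies equally to \(\Hs\) and to its truncations \(\operatorname{span}\{e_1,\dots,e_d\}\). The data are
\[
y=\mathcal Ax^\dagger+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2\Sigma_0),
\]
where \(\Sigma_0\) is positive with bounded inverse, \(\|\mathcal Au\|_{\mathcal Y}\) is equivalent to \(\|u\|_{\Hs^{-r}}\) for some \(r>0\), and \(\|x^\dagger\|_{\Hs^\beta}\le R\) for some \(\beta,R>0\). We fix \(s\in[0,\beta]\), \(q\ge0\), and a stopping time \(t_0\in(0,1)\), and we put \(T=1-t_0\).

Let \(s^\star\) be the exact prior score and \(s_\theta\) the learned one. With diffusion coefficients \(f\) and \(g\in L^2([t_0,1])\), and with corrections \(\Gamma_t\) uniformly bounded on \(\Hs^s\), the two drifts are
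\[
b^\star(x,t)=f(x,t)-g(t)^2s^\star(x,t)-g(t)^2\Gamma_t\nabla_x\log p(y\mid x),
\qquad
b^\theta=b^\star-g^2(s_\theta-s^\star).
\]
Both are measurable in \(t\), \(L_s\)-Lipschitz on \(\Hs^s\), and of linear growth uniformly in \(t\). Since the drifts contain \(y\), the growth bound is understood for each fixed \(y\). The drift \(b^\star\) is also Fr\'echet differentiable in \(x\). The exact and learned processes are the continuous adapted solutions of
\begin{equation}
X^\sharp_t=\xi-\int_t^1b^\sharp(X_u^\sharp,u)\,du-\int_t^1g(u)\,d\bar W_u,
\qquad \sharp\in\{\star,\theta\},\quad t\in[t_0,1].
\label{eq:sde}
\end{equation}
They share the square-integrable starting state \(\xi\) and the reverse-time Wiener process \(\bar W\), whose covariance has trace one on \(\Hs^s\). The \(\sigma\)-field \(\mathcal F_t\) records \(y\), \(\xi\), and the increments of \(\bar W\) on \([t,1]\). The score error along the learned process satisfies
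\begin{equation}
\sup_{t\in[t_0,1]}\E\|\varphi_t\|_{\Hs^{-q}}^2\le\delta_\theta^2,
\qquad
\varphi_t=s_\theta(X_t^\theta,t)-s^\star(X_t^\theta,t).
\label{eq:score}
\end{equation}
These hypotheses are in force throughout. For random elements of \(\Hs^s\), we write
\[
\langle V,V'\rangle_2=\E\langle V,V'\rangle_{\Hs^s},
\qquad
\|V\|_2=\bigl(\E\|V\|_{\Hs^s}^2\bigr)^{1/2}.
\]

\section{Literature Review}

Summing propagated local errors in an unsquared norm is the textbook convergence argument for one-step methods, known as Lady Windermere's fan \cite{HNW}. It loses one order between the local and the global error. Milstein \cite{Mil} showed that only half an order is lost for stochastic equations, provided that the mean of the local error is half an order smaller than its root mean square; see also \cite{TZ}. Beyn, Isaak, and Kruse \cite{BIK} give a version in which errors are propagated by the numerical map, as they are in \cite{MM} and here. Altschuler and Chewi \cite[Section~1.1]{AC} state the framework with a weak-error condition and a coupling condition. They also illustrate how a constant bias accumulates linearly in the number of steps, which is the mechanism behind our counterexamples.

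For generative models, Wasserstein analyses commonly separate initialization, score, and discretization errors and propagate each through the sampler \cite{GNZ,BB}. Benton, Deligiannidis, and Doucet \cite{BDD} control the effect of a learned vector field through a nonlinear variation-of-constants formula. The Hilbert-scale formulation, its three-term decomposition, and the use of a mean-value linearization to carry score error from \(\Hs^{-q}\) to \(\Hs^s\) are taken from \cite{MM}.

In this work, the noise and score estimates are condensed forms of the arguments in \cite{MM}. The discretization estimates follow \cite{HNW} for Theorem~\ref{thm:main} and \cite{Mil,BIK} for Theorem~\ref{thm:milstein}. We claim no novelty for these techniques. Our contribution is to identify what the hypotheses of \cite{MM} imply, to prove it directly, and to show that the stronger claim fails.

\section{Hilbert-Scale Recovery Theory}
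\label{sec:theory}

We first recall the definition and the two assumptions that enter the theorem of \cite{MM}. We then state the corrected bound, the conditions that restore the original rate, and the matching obstruction.

\begin{definition}
\label{def:envelope}
Given continuous adapted \(\Hs^s\)-valued processes \(\zeta,\zeta'\), set
\[
\bar B_t=\int_0^1D_xb^\star\bigl(\zeta_t+\lambda(\zeta_t'-\zeta_t),t\bigr)\,d\lambda,
\]
and let \(\mathcal U_{\tau,t}z\) be the value at time \(\tau\) of the solution of \(\dot Y=\bar BY\) with \(Y_t=z\). The \emph{envelope} \(M(t)\in[0,\infty]\) is the least deterministic bound for \(\|\mathcal U_{t_0,t}\|_{\mathcal L(\Hs^{-q},\Hs^s)}\) that holds almost surely for every such pair. The index \(s\) is \emph{recoverable} when
\[
\mathfrak A=\int_{t_0}^1g(t)^2M(t)\,dt<\infty .
\]
\end{definition}

\begin{remark}
Since \(\|\bar B_t\|_{\mathcal L(\Hs^s)}\le L_s\), the operator \(\mathcal U_{t_0,t}\) has an inverse on \(\Hs^s\) of norm at most \(e^{L_sT}\). Testing on \(e_j\) gives \(M(t)\ge e^{-L_sT}\lambda_j^{(s+q)/2}\). In infinite dimensions, recoverability therefore forces \(s=q=0\) unless \(g=0\) almost everywhere. The case \(s+q>0\) is of interest on the truncations, where \(\mathfrak A\) is finite but depends on \(d\).
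\end{remark}

\begin{assumption}
\label{ass:noise}
Let \(m_y\) and \(C_y\) be the mean and covariance of \(X^\star_{t_0}\) conditional on \(y\). For some \(\eta\ge0\), and with constants that are uniform over each ball \(\|x^\dagger\|_{\Hs^\beta}\le R\),
\[
\E\|m_y-x^\dagger\|_{\Hs^s}^2\le C_{\mathrm{bias}}\sigma^{2\eta},
\qquad
\E\operatorname{Tr}\bigl(L^{s/2}C_yL^{s/2}\bigr)\le C_{\mathrm{var}}\sigma^{2\eta}.
\]
We set \(\Cn=C_{\mathrm{bias}}+C_{\mathrm{var}}\).
\end{assumption}

\begin{assumption}
\label{ass:scheme}
Let \(h=\Delta t=T/N\) and \(t_n=t_0+nh\). The reconstruction is \(\widehat x=\widehat X_0\), where \(\widehat X_N=\xi\) and \(\widehat X_n=\Psi_n(\widehat X_{n+1})\). The one-step map \(\Psi_n\) may use the data and the noise increment on \([t_n,t_{n+1}]\). For some \(\kappa>0\) and \(\Cl,\Cs\ge0\), the residuals \(R_n=X^\theta_{t_n}-\Psi_n(X^\theta_{t_{n+1}})\) satisfy
\begin{equation}
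\|R_n\|_2^2\le\Cl\,h^{2\kappa+1},
\label{eq:local}
\end{equation}
and all \(\mathcal F_{t_{n+1}}\)-measurable states \(u,v\) satisfy
\begin{equation}
\E\bigl[\|\Psi_n(u)-\Psi_n(v)\|_{\Hs^s}^2\bigm|\mathcal F_{t_{n+1}}\bigr]\le(1+\Cs h)\|u-v\|_{\Hs^s}^2 .
\label{eq:stable}
\end{equation}
\end{assumption}

The main theorem of \cite{MM} asserts that, for recoverable \(s\), Assumptions~\ref{ass:noise} and~\ref{ass:scheme} imply
\begin{equation}
\E\|\widehat x-x^\dagger\|_{\Hs^s}^2
\le3\,\Cn\sigma^{2\eta}+3\,\mathfrak A^2\delta_\theta^2+3\,\Phi_{\mathrm{disc}},
\qquad
\Phi_{\mathrm{disc}}=2\,\Cl\,e^{2\Cs T}h^{2\kappa}.
\label{eq:claim}
\end{equation}
The following theorem states what these hypotheses do imply.

\begin{theorem}
\label{thm:main}
If \(s\) is recoverable and Assumptions~\ref{ass:noise} and~\ref{ass:scheme} hold, then
\begin{equation}
\|\widehat x-x^\dagger\|_2
\le\sqrt{\Cn}\,\sigma^\eta+\mathfrak A\,\delta_\theta+T\sqrt{\Cl}\,e^{\Cs T/2}\,h^{\kappa-1/2}.
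\label{eq:main}
\end{equation}
Consequently, \eqref{eq:claim} holds with \(\Phi_{\mathrm{disc}}\) replaced by \(T^2\Cl\,e^{\Cs T}h^{2\kappa-1}\). If \eqref{eq:local} holds with the exponent \(2\kappa+2\), then \eqref{eq:claim} holds as written.
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Its last term allows all \(N\) residuals to point in the same direction. To obtain the rate \(h^{2\kappa}\) from \eqref{eq:local}, one needs cancellation among them. The next assumption, which is absent from \cite{MM}, provides it.

\begin{assumption}
\label{ass:milstein}
There are \(c_1,c_2\ge0\) such that, for every \(n\) and all \(\mathcal F_{t_{n+1}}\)-measurable \(u,v\) with \(\|u-v\|_2<\infty\),
\begin{align}
\bigl\|\E[R_n\mid\mathcal F_{t_{n+1}}]\bigr\|_2&\le c_1\sqrt{\Cl}\,h^{\kappa+1},
\label{eq:mean}\\
\|\Psi_n(u)-\Psi_n(v)-(u-v)\|_2&\le c_2\sqrt h\,\|u-v\|_2 .
\label{eq:coupling}
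\end{align}
\end{assumption}

Condition \eqref{eq:mean} is Milstein's condition on the mean local error. Condition \eqref{eq:coupling} holds for the Euler--Maruyama scheme with \(c_2=L_s\), because the additive noise cancels in the difference.

\begin{theorem}
\label{thm:milstein}
Add Assumption~\ref{ass:milstein} to the hypotheses of Theorem~\ref{thm:main}, and let \(c=c_1+c_2\). Then \eqref{eq:claim} holds with \(\Phi_{\mathrm{disc}}\) replaced by \(2T\Cl\,e^{(\Cs+c^2)T}h^{2\kappa}\). In particular, \eqref{eq:claim} holds as written if \(\Cs\ge c^2\), which can always be arranged by enlarging \(\Cs\).
\end{theorem}

Appendix~\ref{app:milstein} contains the proof. Both bounds depend on the truth and the learned score only through the displayed constants. They are therefore uniform over any class of truths and scores that shares those constants. The next result shows that the original rate is out of reach without an additional hypothesis.

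\begin{theorem}
\label{thm:sharp}
Let \(\kappa>0\), \(t_0\in(0,1)\), and \(d\in\{1,2,\dots,\infty\}\). There are a \(d\)-dimensional model and a scheme that satisfy the hypotheses of Theorem~\ref{thm:main} for all \(\sigma>0\) and \(N\ge1\), with
\[
s=q=0,\qquad\delta_\theta=0,\qquad\eta=\tfrac25,\qquad\Cn=2,\qquad\Cl=1,\qquad\Cs=0,
\]
and for which
\begin{equation}
\E\|\widehat x-x^\dagger\|_{\Hs^s}^2\ge T^2h^{2\kappa-1}.
\label{eq:lower}
\end{equation}
The scheme can be chosen to satisfy either one of \eqref{eq:mean} and \eqref{eq:coupling} with constant zero.
\end{theorem}

The construction is in Appendix~\ref{app:sharp}. At the noise level \(\sigma=h^{5\kappa/2}\), the right side of \eqref{eq:claim} equals \(12h^{2\kappa}\). Thus \eqref{eq:claim} fails for every \(h<T^2/12\), and multiplying its right side by a constant does not repair it. Along the same sequence, the ratio of the two sides of \eqref{eq:main} tends to one as \(h\to0\).

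\section{Examples}

The model behind Theorem~\ref{thm:sharp} has \(g=0\) and an artificial scheme, which makes the error explicit. We give two examples to show that the failure of \eqref{eq:claim} depends on neither feature. The first allows nondegenerate noise, and the second uses a standard integrator.

\subsection{Example 1: A Biased Step in a General Model}

Take any model of Section~\ref{sec:setting} with \(s\) recoverable, with Assumption~\ref{ass:noise}, and with \(K=\sup_t\|b^\theta(X_t^\theta,t)\|_2<\infty\). Fix \(\sigma\) and a unit vector \(v\in\Hs^s\), and set
\[
\Psi_n(u)=u-\int_{t_n}^{t_{n+1}}g\,d\bar W+h^{3/4}v .
\]
Then \(R_n=-\int_{t_n}^{t_{n+1}}b^\theta(X_t^\theta,t)\,dt-h^{3/4}v\). Assumption~\ref{ass:scheme} therefore holds for every \(N\) with \(\kappa=1/4\), \(\Cl=(K+1)^2\), and \(\Cs=0\). However,
\[
\widehat x=\xi-\int_{t_0}^1g\,d\bar W+Th^{-1/4}v .
\]
As \(h\to0\), the left side of \eqref{eq:claim} diverges while the right side stays bounded.

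For a concrete instance, take \(\Hs=\mathbb R\), \(L=\mathcal A=\Sigma_0=\Gamma_t=g=1\), \(f=0\), \(\xi=0\), and the prior \(\mathcal N(0,1)\) with its exact score \(s_\theta=s^\star=-x/(1+t)\). The drift is \(a(t)x-\sigma^{-2}y\) with \(a(t)=(1+t)^{-1}+\sigma^{-2}\). Hence \(M(t)=\exp(-\int_{t_0}^ta)\le1\), and
\[
X^\star_{t_0}=wy-\int_{t_0}^1M\,d\bar W,
\qquad
w=\sigma^{-2}\int_{t_0}^1M\,dt\le\min\{1,\sigma^{-2}\}.
\]
Assumption~\ref{ass:noise} holds with \(\eta=0\), \(C_{\mathrm{bias}}=R^2+1\), and \(C_{\mathrm{var}}=1\). The process is continuous and Gaussian, so \(K<\infty\).

\subsection{Example 2: The Explicit Euler Method}

In the model of Appendix~\ref{app:sharp}, take \(f(x,t)=-x\), \(\xi=e^{-T}\widetilde x\), \(x^\dagger=e_1\), and \(\sigma\le1\). Both processes equal \(e^{t_0-t}\widetilde x\) and end at \(\widetilde x\), so Assumption~\ref{ass:noise} is unchanged. Moreover, \(\E\widetilde x=e_1\) and \(\|\widetilde x\|_2^2\le2\).

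The Euler step is \(\Psi_n(u)=(1+h)u\). With \(\omega=(1+h)e^{-h}\), its residual is \(R_n=(1-\omega)X^\theta_{t_n}\), and \(0\le1-\omega\le h^2/2\). Assumption~\ref{ass:scheme} thus holds with \(\kappa=3/2\), \(\Cl=1/2\), and \(\Cs=3\). For \(\sigma=h^{15/4}\), the right side of \eqref{eq:claim} is \(O(h^3)\). On the other hand, \(\widehat x=\omega^N\widetilde x\) and \(\log\omega\sim-h^2/2\), so Jensen's inequality gives
\[
\E\|\widehat x-x^\dagger\|_{\Hs}^2\ge(1-\omega^N)^2\sim T^2h^2/4 .
\]
The bound \eqref{eq:claim} would assign order \(3/2\) to Euler's method. Theorem~\ref{thm:main} gives the correct order one.

\section{Conclusion}

The Hilbert-scale recovery bound follows from one orthogonality relation, one variation-of-constants identity, and the triangle inequality in the root-mean-square norm. This argument confirms the noise and score terms of \cite{MM} and gives the sharp discretization order under the same hypotheses. The order claimed in \cite{MM} is half a unit higher. It requires either a stronger local error bound or cancellation among the local errors.

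\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We bound the three terms of
\begin{equation}
\|\widehat x-x^\dagger\|_2\le\|X^\star_{t_0}-x^\dagger\|_2+\|X^\theta_{t_0}-X^\star_{t_0}\|_2+\|X^\theta_{t_0}-\widehat x\|_2 .
\label{eq:split}
\end{equation}

\emph{Noise.} The vector \(X^\star_{t_0}-m_y\) is centered given \(y\), so it is orthogonal to \(m_y-x^\dagger\). Its squared norm is the expected trace of its covariance on \(\Hs^s\), namely \(\E\operatorname{Tr}(L^{s/2}C_yL^{s/2})\). By Pythagoras and Assumption~\ref{ass:noise}, the first term is at most \(\sqrt{\Cn}\,\sigma^\eta\).

\emph{Score.} Let \(Z=X^\theta-X^\star\), and take \((\zeta,\zeta')=(X^\star,X^\theta)\) in Definition~\ref{def:envelope}, so that \(\bar B_tZ_t=b^\star(X_t^\theta,t)-b^\star(X_t^\star,t)\). The noise in \eqref{eq:sde} cancels, and each path solves \(\dot Z_t=\bar B_tZ_t-g(t)^2\varphi_t\) with \(Z_1=0\). Variation of constants, Minkowski's integral inequality, and \eqref{eq:score} give
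\[
\|Z_{t_0}\|_2
=\Bigl\|\int_{t_0}^1\mathcal U_{t_0,t}\,g(t)^2\varphi_t\,dt\Bigr\|_2
\le\int_{t_0}^1g(t)^2M(t)\bigl(\E\|\varphi_t\|_{\Hs^{-q}}^2\bigr)^{1/2}dt
\le\mathfrak A\,\delta_\theta .
\]

\emph{Discretization.} Let \(E_n=X^\theta_{t_n}-\widehat X_n\) and \(\rho=\sqrt{\Cl}\,h^{\kappa+1/2}\). Then \(E_N=0\) and
\begin{equation}
E_n=D_n+R_n,\qquad D_n=\Psi_n(X^\theta_{t_{n+1}})-\Psi_n(\widehat X_{n+1}).
\label{eq:step}
\end{equation}
By \eqref{eq:stable} and \eqref{eq:local}, \(\|E_n\|_2\le e^{\Cs h/2}\|E_{n+1}\|_2+\rho\). Summing the \(N\) contributions gives
\[
\|E_0\|_2\le N\rho\,e^{\Cs T/2}=T\sqrt{\Cl}\,e^{\Cs T/2}h^{\kappa-1/2}.
\]

This proves \eqref{eq:main}. The squared form follows from \((a_1+a_2+a_3)^2\le3(a_1^2+a_2^2+a_3^2)\). For the last assertion, apply the squared form with \(\kappa+1/2\) in place of \(\kappa\) and use \(T^2e^{\Cs T}\le2e^{2\Cs T}\).
\end{proof}

\section{Proof of Theorem~\ref{thm:milstein}}
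\label{app:milstein}

\begin{proof}
Only the last term of \eqref{eq:split} changes. Since \(E_{n+1}\) is square integrable and \(\mathcal F_{t_{n+1}}\)-measurable, Assumption~\ref{ass:milstein} gives
\[
\langle D_n,R_n\rangle_2
=\bigl\langle E_{n+1},\E[R_n\mid\mathcal F_{t_{n+1}}]\bigr\rangle_2+\langle D_n-E_{n+1},R_n\rangle_2
\le c\sqrt h\,\|E_{n+1}\|_2\,\rho .
\]
Twice the right side is at most \(c^2h\|E_{n+1}\|_2^2+\rho^2\). Expanding the square in \eqref{eq:step} therefore yields
\[
\|E_n\|_2^2\le\bigl(1+(\Cs+c^2)h\bigr)\|E_{n+1}\|_2^2+2\rho^2 .
\]
Hence \(\|E_0\|_2^2\le2N\rho^2e^{(\Cs+c^2)T}\), and \(N\rho^2=T\Cl h^{2\kappa}\).
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\begin{proof}
Let \(\Hs=\mathcal Y\) have dimension \(d\), and take \(\lambda_j=j^2\), \(\mathcal Ae_j=e_j/j\), \(\Sigma_0=I\), and \(r=\beta=1\). Then \(\|\mathcal Au\|_{\mathcal Y}=\|u\|_{\Hs^{-1}}\), and the observations are \(y_j=x_j^\dagger/j+\sigma z_j\) with independent standard normal \(z_j\). Choose a diagonal Gaussian prior, \(s_\theta=s^\star\), \(\Gamma_t=I\), \(f=0\), and \(g=0\). Both drifts vanish. For \(s=q=0\), we have \(M=1\) and \(\mathfrak A=\delta_\theta=0\).

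Start both processes at the usual spectral cutoff estimator,
\[
\xi=\widetilde x=\sum_{j\le\min\{J,d\}}j\,y_j\,e_j,\qquad J=\lfloor\sigma^{-2/5}\rfloor .
\]
They remain there, so \(m_y=\widetilde x\) and \(C_y=0\). For \(\|x^\dagger\|_{\Hs^1}\le R\),
\[
\|\widetilde x-x^\dagger\|_2^2\le\sigma^2J^3+R^2(J+1)^{-2}\le(1+R^2)\,\sigma^{4/5}.
\]
Thus Assumption~\ref{ass:noise} holds with \(\eta=2/5\). We take \(R=1\) and \(x^\dagger=0\), so that \(\Cn=2\) and \(\E\widetilde x=0\).

Let \(\rho=h^{\kappa+1/2}\), and let \(\chi_n\) be the sign of a fixed nondegenerate coordinate of \(\bar W_{t_{n+1}}-\bar W_{t_n}\). This sign is symmetric and independent of \(\mathcal F_{t_{n+1}}\). Consider the two schemes
\[
\Psi_n(u)=u+\rho e_1
\qquad\text{and}\qquad
\Psi_n(u)=\widetilde x+\chi_n\bigl(\|u-\widetilde x\|_{\Hs}+\rho\bigr)e_1 .
\]
Both are \(1\)-Lipschitz, and their residuals are \(-\rho e_1\) and \(-\chi_n\rho e_1\), respectively. Both therefore satisfy Assumption~\ref{ass:scheme} with \(\Cl=1\) and \(\Cs=0\). The first satisfies \eqref{eq:coupling} with \(c_2=0\), and the second satisfies \eqref{eq:mean} with \(c_1=0\).

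In either scheme, the distance from the iterate to \(\widetilde x\) grows by \(\rho\) at every step. The outputs are \(\widetilde x+N\rho e_1\) and \(\widetilde x+\chi_0N\rho e_1\). Since \(\widetilde x\) is centered and independent of \(\chi_0\), both satisfy
\[
\|\widehat x-x^\dagger\|_2^2=\|\widetilde x\|_2^2+N^2\rho^2\ge T^2h^{2\kappa-1},
\]
which is \eqref{eq:lower}.
\end{proof}

\end{document}
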